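\documentclass{article}

\usepackage{amsmath,amsfonts,amssymb,amsthm,fullpage}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\ii}{\mathrm{i}}

\begin{document}

\title{A short proof of Gaussian fluctuations for traces of overlapping stochastic Wishart matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}



\maketitle

\begin{abstract}
In \cite{KZ21}, Kuan and Zhou state a central limit theorem for traces of powers of overlapping Wishart matrices with time--dependent entries. This note gives a short, self--contained proof and corrects the statement. The entries are independent real, complex or quaternionic processes with bounded moments of order $4+\epsilon$, common two--time moments and isotropic covariance. One estimate controls all cumulants, and the surviving walks are counted by subsets of their steps. In the limiting covariance, the time correlation appears squared and inside the logarithmic kernel, rather than in front of it. The traces are centered by truncated means; the true mean of the $p$th trace can be used when the entries have bounded moments of order $2p$.
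\end{abstract}

\section{Introduction and Main Result}
\subsection{Motivation}
The spectra of nested submatrices of a large random matrix fluctuate like a Gaussian free field, and letting the entries evolve adds a third dimension. For Wigner matrices, the resulting field was found in \cite{Bor14}. For Wishart matrices, the fixed--time theorem is in \cite{DP18}, and its time--dependent version is the subject of \cite{KZ21}.

The proof in \cite{KZ21} refers to \cite{DP18} for its main steps. There the covariance is computed from the generating function of the Narayana polynomials, followed by a change of variables in a double contour integral. Gaussianity is a separate argument, adapted from \cite[Section 2.1.7]{AGZ10}. The quaternionic case and the reduction to $4+\epsilon$ moments are indicated in remarks. A second route, for real entries with all moments at a fixed time, goes through Chebyshev polynomials and non--backtracking walks \cite{Kar15}.

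The present proof also expands traces into walks, but it needs only two short lemmas. The first uses the fact that a connected graph has at most one more vertex than it has edges. This disposes of the higher cumulants, the negligible part of the covariance and the high moments of the truncated entries at the same time. The second shows that a surviving walk is determined by the times at which it steps towards its core, and that these times can be chosen freely. The covariance then comes from the binomial theorem. No recursion for trees or orthogonal polynomials is solved, and $\beta=1,2,4$ are treated together.

The ingredients have precedents. The two kinds of surviving pairs of walks are those of \cite{AGZ10,DP18}. Cumulants of traces are estimated in \cite{SSB07,FLS13}, and counts of vertices against edges organize the fluctuation analysis of \cite{MMPS20}. The encoding in Lemma \ref{lem:count} is a version for walks of the dot structures of \cite{KMS07}, and an equivalent count is derived from the BEST theorem in \cite[Proposition 4.2]{Dei22}. The contribution of this note is the short complete argument, together with the corrected statement.

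\subsection{Main Result}
For $\beta=1,2,4$, let $U$ be the standard real basis of the real numbers, the complex numbers or the quaternions, so that $|U|=\beta$. Let $Z_{ab}(t)=\sum_{u\in U}Z^u_{ab}(t)\,u$, for $a,b\geq 1$, be independent centered stochastic processes. Suppose that for all $s,t\geq 0$ and all $a,b,u,u'$,
\begin{equation}\label{eq:hyp}
\E Z^u_{ab}(s)Z^{u'}_{ab}(t)=\delta_{uu'}\frac{c_1(s,t)}{\beta},\qquad
\E|Z_{ab}(s)|^2|Z_{ab}(t)|^2=c_2(s,t),\qquad
\sup_{a,b}\E|Z_{ab}(t)|^{4+\epsilon}<\infty,
\end{equation}
where $c_1(t,t)=1$ and $\epsilon>0$. The condition $c_2(t,t)=1+2/\beta$ of \cite{KZ21} will not be needed.

For $1\leq i\leq k$, let $B_i(t)$ be the submatrix of the array on a set of $m_i$ rows and a set of $n_i$ columns, both depending on a parameter $L$. Write $m_{ij}$ and $n_{ij}$ for the numbers of rows and columns common to $B_i$ and $B_j$. Put $W_i(t)=B_i(t)^*B_i(t)/L$, and define $\widehat W_i(t)$ in the same way after replacing every entry of modulus greater than $\sqrt L$ by $0$. The trace always means the sum of the diagonal entries.

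\begin{theorem}\label{thm}
Assume \eqref{eq:hyp}, and assume that as $L\to\infty$,
$$
\frac{m_i}{L}\to\mu_i>0,\qquad \frac{n_i}{L}\to\nu_i>0,\qquad \frac{m_{ij}n_{ij}L^2}{m_in_im_jn_j}\to\theta_{ij}.
$$
Fix times $s_1,\dots,s_k$ and positive integers $p_1,\dots,p_k$, and let
$$
X_i=\Tr W_i(s_i)^{p_i}-\E\Tr\widehat W_i(s_i)^{p_i}.
$$
Then $(X_1,\dots,X_k)$ converges in distribution to a centered Gaussian vector $(\xi_1,\dots,\xi_k)$. With $c_1=c_1(s_i,s_j)$ and $c_2=c_2(s_i,s_j)$, its covariance is
\begin{multline}\label{eq:contour}
\E[\xi_i\xi_j]=\frac{4p_ip_j}{(\pi\ii)^2}\oint\oint(\mu_i+\nu_i+2\Re\zeta_i)^{p_i-1}(\mu_j+\nu_j+2\Re\zeta_j)^{p_j-1}\\
\times\left[\frac1\beta\log\left|\frac{1-c_1^2\theta_{ij}\zeta_i\zeta_j}{1-c_1^2\theta_{ij}\zeta_i\bar\zeta_j}\right|
+\Big(c_2-1-\frac{2c_1^2}{\beta}\Big)\theta_{ij}\,\Im\zeta_i\,\Im\zeta_j\right]
\frac{\Im\zeta_i}{\zeta_i}\frac{\Im\zeta_j}{\zeta_j}\,d\zeta_i\,d\zeta_j,
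\end{multline}
where the two variables run counterclockwise over the upper semicircles about $0$ of radii $\sqrt{\mu_i\nu_i}$ and $\sqrt{\mu_j\nu_j}$.

If $\sup_{a,b}\E|Z_{ab}(s_i)|^{2p_i}<\infty$, then $X_i$ may be centered by $\E\Tr W_i(s_i)^{p_i}$ instead.
\end{theorem}

\textbf{Remark}. Apart from misprints, this differs from Theorem 1.1 of \cite{KZ21} in three ways.

(a) The formula printed there has $c_1$ as a factor in front of the logarithm, no $c_1$ inside it, and $c_1$ in place of $c_1^2$ in the second term. It agrees with \eqref{eq:contour} if $c_1\in\{0,1\}$ or $\min(p_i,p_j)=1$, but it is false in general, as Section 3 shows. Each edge of a cycle contributes its own factor of $c_1$, just as in \cite{Bor14}.

(b) The centering there is always $\E\Tr W_i(s_i)^{p_i}$, which can be infinite under \eqref{eq:hyp}, because $\Tr W^p\geq (|Z_{ab}|^2/L)^p$ for every entry of the submatrix. For identically distributed entries, this inequality shows that the last sentence of the theorem applies whenever that centering is finite. For other arrays, finiteness alone is not enough; see Section 3.

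(c) The first condition in \eqref{eq:hyp} makes precise the requirement that the second moments match those of the standard Gaussian. It takes $c_1$ to be the correlation, without an absolute value, as in the examples of \cite{KZ21}. The proof also covers uncorrelated components with unequal covariances $\gamma_u(s,t)$, independent of $a,b$, with $\sum_u\gamma_u(t,t)=1$. The limiting covariance is then \eqref{eq:series}, with $\kappa_r$ given by the sum in \eqref{eq:kappa}.

\section{Proof}

\textbf{Walks}. We may assume $\epsilon\leq 1$. View $e=(a,b)$ as an edge of the complete bipartite graph on the rows and columns, and put
$$
x_e(t)=Z_e(t)/\sqrt L,\qquad y_e(t)=x_e(t)\mathbf 1_{\{|x_e(t)|\leq 1\}}.
$$
All estimates are at the times $s_1,\dots,s_k$ and are uniform in the edges. Since $\E|x_e|^{4+\epsilon}=o(L^{-2})$,
\begin{equation}\label{eq:tail}
\E|x_e|^q\mathbf 1_{\{|x_e|>1\}}=o(L^{-2})\quad(0\leq q\leq 4),\qquad\qquad \E|y_e|^q=o(L^{-2})\quad(q\geq5).
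\end{equation}
By the case $q=0$, with probability tending to $1$ none of the $O(L^2)$ relevant entries is truncated. So we can work with $T_i=\Tr\widehat W_i(s_i)^{p_i}$. By the method of moments, it suffices to show that the covariances of the $T_i$ tend to \eqref{eq:contour} and that their joint cumulants of order at least $3$ tend to $0$.

Set $\eta_1=L\sup_{e,i}|\E y_e(s_i)|$, and $\eta_q=L\sup_{e,i}\E|y_e(s_i)|^q$ for $q\geq2$. From $\E x_e=0$, \eqref{eq:hyp} and \eqref{eq:tail},
\begin{equation}\label{eq:eta}
\eta_2\leq1,\qquad \eta_3=O(L^{-1/2}),\qquad \eta_4=O(L^{-1}),\qquad \eta_q=o(L^{-1})\quad\text{for }q=1\text{ and }q\geq5.
\end{equation}
Finally, $T_i=\sum_w y_w(s_i)$, where $w=(b_1,a_1,\dots,b_p,a_p,b_1)$ runs over the closed walks of length $2p=2p_i$ on the columns and rows of $B_i$, and
$$
y_w=\Re\big(\bar y_{a_1b_1}\,y_{a_1b_2}\,\bar y_{a_2b_2}\,y_{a_2b_3}\cdots\bar y_{a_pb_p}\,y_{a_pb_1}\big).
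$$

\medskip
\textbf{Cumulants}. By multilinearity, the joint cumulant of $T_{i_1},\dots,T_{i_l}$ is the sum, over tuples of walks $(w_1,\dots,w_l)$, of the joint cumulant of $y_{w_1}(s_{i_1}),\dots,y_{w_l}(s_{i_l})$. The \emph{shape} of a tuple is its class under renaming of rows and renaming of columns. The number of shapes is bounded independently of $L$.

Say that a closed walk has \emph{core} $C$ of \emph{rank} $r$ if its graph consists of $C$ with trees hanging from the vertices of $C$, it crosses each edge of these trees exactly twice, and
\begin{itemize}
\item either $r=1$ and $C$ is a single edge, which the walk crosses twice,
\item or $r\geq2$ and $C$ is a cycle of length $2r$, each edge of which the walk crosses once.
\end{itemize}
A \emph{matched pair} consists of two walks that have a common core and no common vertex outside it. This core is unique, since it consists of the shared edges.

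\begin{lemma}\label{lem:pairs}
For $l\geq2$, every shape other than that of a matched pair contributes $o(1)$ to the joint cumulant. In particular, all joint cumulants of order $l\geq3$ tend to $0$.
\end{lemma}

\begin{proof}
If the walks split into two groups with no common edge, their cumulant vanishes by independence. So assume that their union $G$ is connected and that each walk shares an edge with another. Let $G$ have $V$ vertices, $E$ edges and $g=E-V+1\geq0$ independent cycles. Let $q_e$ be the total number of crossings of the edge $e$.

Write the cumulant in terms of moments, and expand the entries in real components. Each of the boundedly many terms factors over the edges. The factor of $e$ is a product of moments of total degree $q_e$, so by H\"older's inequality its modulus is at most $\eta_{q_e}/L$. There are $O(L^V)$ tuples of the given shape, and hence the shape contributes
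\begin{equation}\label{eq:bound}
O\Big(L^{1-g}\prod_e\eta_{q_e}\Big).
\end{equation}
By \eqref{eq:eta}, this is $o(1)$ if $g\geq2$. For $g\leq 1$, note that the edges which one closed walk crosses an odd number of times form a graph with even degrees. They therefore form either the empty set or the unique cycle of $G$.

If $g=1$, then \eqref{eq:bound} is $o(1)$ unless every $q_e$ equals $2$. In that case each walk crosses a shared edge exactly once, so it crosses every edge of the cycle $C$. Thus $l=2$, both walks have core $C$, and no edge outside $C$ is shared.

If $g=0$, then each walk crosses each edge an even number of times, so a shared edge $C$ has $q_C\geq4$. Then \eqref{eq:bound} is $o(1)$ unless $q_C=4$ and all other $q_e$ equal $2$. In that case $C$ is the only shared edge, so every walk uses it. Again $l=2$ and both walks have core $C$.

In both cases, a walk that visits a vertex outside $C$ must use the edge of $G$ leading from that vertex towards $C$. So no such vertex is shared.
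\end{proof}

\textbf{Counting}. Consider a walk of length $2p$ with a specified core of rank $r$, which we include in its shape. It has $p-r$ edges outside the core. Each is crossed once \emph{outward} and once \emph{inward}, that is, towards the core.

\begin{lemma}\label{lem:count}
Let $1\leq r\leq p$. Every set of $p-r$ of the $2p$ steps is the set of inward steps of exactly one shape with a core of rank $r$.
\end{lemma}

\begin{proof}
Index the steps by $2p$ positions on a circle, which alternately leave a column and leave a row; the starting position plays no role. We use induction on $p$. For $p=r$ the only shape is the bare core.

Let $I$ be a set of $p-r>0$ positions, and choose $\tau\notin I$ with $\tau+1\in I$. In any walk with inward set $I$, step $\tau+1$ leaves a vertex $v$ outside the core. Step $\tau$ enters $v$ and is not inward, so it is outward. These two consecutive steps are thus the only crossings of the edge from $v$ towards the core, and so $v$ is a leaf. Deleting them leaves a walk on the remaining $2p-2$ positions with inward set $I\setminus\{\tau+1\}$. Conversely, any such shorter walk yields one with inward set $I$ when a visit to a new leaf is inserted at $\tau,\tau+1$. The two operations are mutually inverse on shapes.
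\end{proof}

Each vertex outside the core is left by exactly one inward step. Since $p$ steps leave rows and $p$ steps leave columns, there are $\binom pd\binom p{d'}$ shapes with $d$ rows and $d'$ columns outside the core, where $d+d'=p-r$. Accordingly, put
$$
A_{i,r}=\sum_{d+d'=p_i-r}\binom{p_i}{d}\binom{p_i}{d'}\mu_i^d\nu_i^{d'},\qquad\qquad
\rho=\lim_{L\to\infty}\frac{m_{ij}n_{ij}}{L^2}=\theta_{ij}\mu_i\nu_i\mu_j\nu_j,
$$
so that $A_{i,r}=0$ for $r>p_i$.

The shape of a matched pair of rank $r$ in $\Cov(T_i,T_j)$ consists of two such shapes and an identification of their cores that takes rows to rows. There are $\sigma_r$ identifications, where $\sigma_1=1$ and $\sigma_r=2r$ for $r\geq2$. The pair has $p_i+p_j$ vertices. The $r$ rows and $r$ columns of the core take their labels from the overlap, and the other vertices take theirs from $B_i$ or $B_j$, according to their walk. Only $O(L^{p_i+p_j-1})$ labelings repeat a label. Hence the number of matched pairs of rank $r$ is
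\begin{equation}\label{eq:number}
\big(\sigma_r\,\rho^rA_{i,r}A_{j,r}+o(1)\big)L^{p_i+p_j}.
\end{equation}

\medskip
\textbf{The covariance}. The real part of a product is invariant under cyclic shifts and under conjugation, also for quaternions. A visit to a leaf along $e$ contributes the real factor $|y_e|^2$. Removing leaves one at a time from a walk $w$ with core $C$ therefore gives
$$
y_w=y_C\prod_{e\in w\setminus C}|y_e|^2.
$$
Here $y_C$ belongs to the walk of length $2r$ around $C$, and does not depend on its starting point or direction. Define $Z_C$ likewise from the $Z_e$. By \eqref{eq:tail}, $\E|\sqrt L\,y_e-Z_e|^4\to0$. By independence of the edges, each matched pair of rank $r$ thus has covariance
$$
(\kappa_r+o(1))L^{-p_i-p_j},\qquad\text{where }\kappa_r=\Cov\big(Z_C(s_i),Z_C(s_j)\big).
$$

For $r=1$ we have $Z_C=|Z_e|^2$, so $\kappa_1=c_2-1$. For $r\geq2$, the variable $Z_C$ is a signed sum of the monomials $Z_{e_1}^{u_1}\cdots Z_{e_{2r}}^{u_{2r}}$ with $u_1\cdots u_{2r}=\pm1$. There are $\beta^{2r-1}$ of them, because $u_1,\dots,u_{2r-1}$ determine $u_{2r}$. Distinct monomials are uncorrelated, even at different times. Writing $\gamma_u=\E Z_e^u(s_i)Z_e^u(s_j)=c_1/\beta$, we get
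\begin{equation}\label{eq:kappa}
\kappa_r=\sum_{u_1\cdots u_{2r}=\pm1}\gamma_{u_1}\cdots\gamma_{u_{2r}}=\frac{c_1^{2r}}{\beta}\qquad(r\geq2).
\end{equation}
Together with Lemma \ref{lem:pairs} and \eqref{eq:number}, this proves that the limit is Gaussian, with
\begin{equation}\label{eq:series}
\E[\xi_i\xi_j]=(c_2-1)\rho A_{i,1}A_{j,1}+\sum_{r\geq2}2r\,\kappa_r\,\rho^rA_{i,r}A_{j,r}.
\end{equation}

\medskip
\textbf{The contour integral}. For $\zeta=\sqrt{\mu_i\nu_i}\,e^{\ii\phi}$, let
$$
f(\phi)=(\mu_i+\nu_i+2\Re\zeta)^{p_i}=(\zeta+\mu_i)^{p_i}(1+\nu_i/\zeta)^{p_i}.
$$
By the binomial theorem, the coefficient of $\zeta^r$ in this even function of $\phi$ is $A_{i,r}$. Integration by parts then gives, for $r\geq 1$,
\begin{equation}\label{eq:single}
\frac{2p_i}{\pi\ii}\oint(\mu_i+\nu_i+2\Re\zeta)^{p_i-1}\,\Im(\zeta^r)\,\frac{\Im\zeta}{\zeta}\,d\zeta
=-\frac{(\mu_i\nu_i)^{r/2}}{\pi}\int_0^\pi f'(\phi)\sin r\phi\,d\phi=r(\mu_i\nu_i)^rA_{i,r}.
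\end{equation}
With $\lambda=c_1^2\theta_{ij}$, the series for the logarithm gives
\begin{equation}\label{eq:log}
\log\left|\frac{1-\lambda\zeta_i\zeta_j}{1-\lambda\zeta_i\bar\zeta_j}\right|=2\sum_{r\geq1}\frac{\lambda^r}{r}\,\Im(\zeta_i^r)\,\Im(\zeta_j^r).
\end{equation}
Here $\lambda|\zeta_i\zeta_j|\leq1$, because $|c_1|\leq1$ and $m_{ij}n_{ij}\leq\sqrt{m_in_im_jn_j}$. So the series converges in mean square over the two angles, and may be integrated term by term. By \eqref{eq:single}, the right side of \eqref{eq:contour} equals
$$
\frac2\beta\sum_{r\geq1}r(c_1^2\rho)^rA_{i,r}A_{j,r}+\Big(c_2-1-\frac{2c_1^2}{\beta}\Big)\rho A_{i,1}A_{j,1},
$$
which is \eqref{eq:series}.

\medskip
\textbf{The centering}. Suppose that $\sup_e\E|Z_e(s_i)|^{2p_i}<\infty$, and work at time $s_i$. Then $\E|x_e|^q=O(L^{-q/2})$ for $q\leq 2p_i$, so the first estimate in \eqref{eq:tail} holds for all $q\leq2p_i$. Let $w$ be a walk of length $2p_i$ with $E$ distinct edges. Expand $\E y_w$ in real components, and replace $y_e$ by $x_e$ one edge at a time. At each replacement the factor of that edge changes by $o(L^{-2})$, while each of the other $E-1$ factors is $O(L^{-1})$. The total change is therefore $o(L^{-E-1})$. The walk has at most $E+1$ vertices, so $O(L^{E+1})$ walks have its shape. Summing over shapes gives $\E\Tr W_i(s_i)^{p_i}-\E T_i\to0$, which completes the proof of Theorem \ref{thm}. \qed

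\section{Examples}
Let the components of the entries be independent copies of a stationary Ornstein--Uhlenbeck process. Then $c_2=1+2c_1^2/\beta$, and only the logarithmic term of \eqref{eq:contour} remains. If $B_i$ is contained in $B_j$, then $\theta_{ij}=|\zeta_j|^{-2}$, and the logarithm becomes
$$
-\log\left|\frac{c_1^2\zeta_i-\zeta_j}{c_1^2\zeta_i-\bar\zeta_j}\right|.
$$
Up to normalization, this is the kernel of the three--dimensional field of \cite{Bor14}, with time correlation $c_1^2$.

The same process shows that the correction in Remark (a) is needed. By \eqref{eq:single} and \eqref{eq:log}, the formula printed in \cite{KZ21}, with its second exponent read as $p_j-1$, is \eqref{eq:series} with $c_1/\beta$ in place of $\kappa_r$. Take $\beta=1$, $p_1=p_2=2$, and one $L\times L$ submatrix at two times with correlation $c\in(0,1)$. Then $\rho=1$, $A_{i,1}=4$ and $A_{i,2}=1$, so
$$
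\E[\xi_1\xi_2]=32c^2+4c^4,\qquad\text{whereas the printed formula gives}\qquad 32c^2+4c.
$$
Reading $c_1$ as $\E|Z_{ab}(s_1)Z_{ab}(s_2)|\geq c$ only increases the second value. As an independent check, $\Tr W^2$ is an even polynomial in Gaussian variables, so its Hermite expansion shows that its correlation at the two times is at most $c^2$. Both formulas give the variance $36$, and $32c^2+4c>36c^2$.

The simulations in \cite{KZ21} do not separate the two formulas. The first has $p_i=p_j=1$, where they agree. In the second, the value $186$ computed there corresponds to $\rho=3$, for which \eqref{eq:series} gives $170.25$. The two limiting variances are $4320$ and $420$, so the standard error with $48{,}000$ samples is about $6.2$. The simulated value $181$ is within two standard errors of each prediction.

Finally, here is the example promised in Remark (b). Take real entries that are constant in time. For $a\geq2$, let $Z_{a1}$ be symmetric with $\mathbb P(|Z_{a1}|=a)=a^{-5}$. Put its remaining mass on $0$ and $\pm h_a$, where $h_a^2=(3-a^{-1})/(1-a^{-3})$, in such a way that the variance is $1$. The fourth moment is then $3$. Let all other entries be standard Gaussian. All moments are finite, and \eqref{eq:hyp} holds with $\epsilon=1$. For the $L\times L$ corner,
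$$
\E\Tr W^7\geq L^{-7}\,\E Z_{L1}^{14}\geq L^2,
$$
while $\E\Tr\widehat W^7=O(L)$ by the estimate \eqref{eq:bound} applied to a single walk. By Theorem \ref{thm}, $\Tr W^7-\E\Tr W^7$ therefore tends to $-\infty$ in probability.

\end{document}
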